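# The optimal cost of iterative regularization for a convex regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many applications of the forward operator are needed to regularize a linear inverse problem with a prescribed convex bias. The primal-dual guarantees for general convex biases use about $1/\delta$ applications at noise level $\delta$. We propose an iteration whose residual after $k$ applications is $O(\delta+\omega k^{-3/2})$, where $\omega$ is the Gaussian width of a sublevel set of the bias. For every even bias, the factor $\omega$ is optimal up to logarithms of the dimension, even among randomized methods. For every symmetric bias on vectors and every spectral bias on matrices, we determine the optimal rate up to absolute constants. In particular, the optimal cost of $\ell_1$ regularization is of order $\delta^{-2/3}$, with no dependence on the dimension.

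## 1 Introduction

When a linear model is estimated from noisy data, a regularizer selects a solution and keeps it stable. Its effect on accuracy is well understood, and is often expressed through the Gaussian width of its sublevel sets. Much less is known about its effect on the amount of computation.

This question is central to iterative regularization, whose purpose is to reach the accuracy of penalized methods with few passes over the data. For the Euclidean norm, conjugate gradient methods are optimal (Nemirovski, 1992). For a general convex bias, Molinari, Massias, Rosasco and Villa (2020) showed that the algorithm of Chambolle and Pock (2011) regularizes when stopped after order $1/\delta$ iterations. They asked for lower bounds that would confirm the sharpness of their analysis. Their stopping time has the same order for the $\ell_1$ norm, the nuclear norm and total variation. The classical lower bounds concern Euclidean balls or a worst possible bias, so they do not tell us what a given bias costs.

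In this paper we study this cost for each bias. We give one iteration that applies to every convex bias with bounded sublevel sets, and one lower bound that applies to every randomized method. They yield three results.

- Every such bias admits a method with cost $O((\omega/\delta)^{2/3})$, where $\omega$ is the Gaussian width. For even biases, a converse shows that Gaussian widths determine all rates at least as fast as $k^{-3/2}$, up to logarithms (Theorem 7).
- For symmetric and spectral biases, an explicit formula gives the optimal rate up to absolute constants (Theorem 6). The order $1/\delta$ is necessary for the Euclidean norm, and polynomially too large for the $\ell_1$ norm.
- The same number of passes suffices to minimize Tikhonov functionals, which covers stochastic noise (Theorem 8).

We count products with the data matrix and its transpose. Between products, our method solves auxiliary problems that involve only the bias and stored vectors. These are more expensive than a proximity operator, and we make no claim about running time.

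**Notation.** The Euclidean and Frobenius norms are written $\|\cdot\|$, and $B$ is the Euclidean unit ball. The singular values of $X$ are $\|X\|_{\rm op}=s_1(X)\ge s_2(X)\ge\cdots$, padded with zeros. The orthogonal projection onto a subspace $V$ is $P_V$. For a standard Gaussian vector $g$, the Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{w\in K}\langle g,w\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Explicit and iterative regularization, and their cost

Let $X\in\mathbb R^{n\times p}$ and $y=Xw^\star$. We observe $y^\delta$ with $\|y^\delta-y\|\le\delta$. The bias $J:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Explicit regularization minimizes
$$F(w)=\|Xw-y^\delta\|^2+\lambda J(w).\tag{1}$$
Iterative regularization runs an algorithm for the equation $Xw=y^\delta$, guided by $J$, and stops it early. At large scale, both access $X$ through *products*, that is, evaluations of $Xv$ or $X^\top u$ at adaptively chosen vectors.

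We assume that $w^\star$ lies in a known sublevel set $K=\{J\le\ell\}$, which is bounded and has more than one point. Any such compact convex set arises in this way. Define
$$\mathcal E_k(K)=\inf_{\text{methods}}\ \sup_{n,\ \|X\|_{\rm op}\le1,\ w^\star\in K}\|Xw-y\|.$$
The infimum is over deterministic methods that receive $y$, use at most $k$ products and return $w\in K$. Define $\mathcal E_k^{\rm ran}(K)$ in the same way for measurable randomized methods, with the expected residual and with arbitrary outputs in $\mathbb R^p$. Then $\mathcal E_k^{\rm ran}(K)\le\mathcal E_k(K)$. Exact data are admissible at every noise level, so lower bounds on these quantities also apply to noisy problems.

## 3 Problem setting and proposed algorithm

### 3.1 Proposed algorithm

The algorithm maintains a subspace $U_t\subset\mathbb R^n$ on which $X^\top$ is known, starting from $U_0=\{0\}$. Write $P_t=P_{U_t}$. The map $w\mapsto P_t(Xw-y^\delta)$ is then available without further products. For $t=0,1,\dots$, set
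$$\begin{cases}
S_t=\{w\in K:\ \|P_t(Xw-y^\delta)\|\le\delta\},\\
\text{select } w_t\in S_t\text{ and }v_t\in\mathbb R^p,\\
r_t=(I-P_t)(Xw_t-y^\delta),\\
U_{t+1}=U_t+\operatorname{span}\{r_t,\ XX^\top r_t,\ Xv_t\}.
\end{cases}\tag{2}$$
An iteration uses at most six products. The sets $S_t$ are nested, compact and convex, and they contain $w^\star$. After $k$ iterations the output is the convex combination
$$\bar w^k=\sum_{t<k}\alpha_tw_t,\qquad \alpha_t=\frac{\varepsilon_k^2}{\|r_t\|^2},\qquad \varepsilon_k=\Big(\sum_{t<k}\|r_t\|^{-2}\Big)^{-1/2}.\tag{3}$$
If some $r_t$ vanishes, we stop, return $w_t$ and set $\varepsilon_k=0$.

The bias enters through the rule that selects $w_t$ and $v_t$.

**Definition.** Iteration $t$ is *$\gamma$-deep* if there is a unit vector $\eta$, orthogonal to $v_0,\dots,v_{t-1}$, such that
$$\langle\eta,w_t-w\rangle\ge\gamma\quad\text{for all }w\in S_{t+1}.$$
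A rule is a *$(\gamma,N)$-rule* if at most $N$ iterations are $\gamma$-deep, for every nested sequence $S_0\supset S_1\supset\cdots$ of nonempty compact convex subsets of $K$.

### 3.2 Two selection rules

**Barycentric rule.** For a compact convex set $S$, let $\operatorname{bar}(S)$ be the mean of the log-concave density proportional to $\exp(-\operatorname{dist}(x,S)^2/2\gamma^2)$. The basic rule returns $w_t=\operatorname{bar}(S_t)$ and $v_t=0$.

More generally, fix a subspace $V\subset\mathbb R^p$. In the first $\dim V$ iterations, let $v_t$ run through a basis of $V$, with any $w_t\in S_t$. Afterwards, take $v_t=0$ and $w_t\in S_t$ with $P_{V^\perp}w_t=\operatorname{bar}(P_{V^\perp}S_t)$.

**Thresholding rule.** This rule has two versions, each specified by a norm $\|\cdot\|_\#$, an integer $\nu$, a space $\mathcal A$ of symmetric matrices and a linear map $\Phi:\mathcal A\to\mathbb R^p$.

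- *Vectors.* The norm is the $\ell_1$ norm in a fixed orthonormal basis, and $\nu=1$. The space $\mathcal A$ consists of the diagonal matrices of size $2p$, and $\Phi(\operatorname{diag}(a^+,a^-))=a^+-a^-$.
- *Matrices.* Here $\mathbb R^p=\mathbb R^{d\times d}$, the norm is the nuclear norm, and $\nu=2d$. The space $\mathcal A$ consists of the symmetric matrices of size $2d$, and $\Phi A$ is twice the upper right block of $A$.

In both versions,
$$\|\Phi A\|\le\sqrt2\,\|A\|,\qquad \|a\|_\#=\min\{\operatorname{tr}A:\ A\in\mathcal A,\ A\succeq0,\ \Phi A=a\}.\tag{4}$$
Let $\tau=\gamma\sqrt\nu$. Let $\psi(s)=s^2$ for $s\le\tau$ and $\psi(s)=2\tau s-\tau^2$ for $s\ge\tau$. The rule keeps an orthogonal projection $Q$, initially the identity. It minimizes the convex function
$$\Psi_Q(A,h)=\|h\|^2+\operatorname{tr}\psi(QAQ)+2\tau\operatorname{tr}((I-Q)A)\tag{5}$$
over $A\in\mathcal A$ and $h\in\mathbb R^p$ with $A\succeq0$ and $\Phi A+h\in S_t$. There are two cases.

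- If $QAQ\preceq\tau I$, the iteration is *regular*. The rule returns $w_t=\Phi A+h$ and $v_t=0$.
- Otherwise the rule performs a *release*. It picks a unit eigenvector $z$ of $QAQ$ with eigenvalue above $\tau$, taking a coordinate vector in the vector version. It replaces $Q$ by $Q-zz^\top$. It then spends $\nu$ iterations, including the current one, returning arbitrary points $w_t\in S_t$ and vectors $v_t$ that span
$$\{\Phi(zx^\top+xz^\top):\ zx^\top+xz^\top\in\mathcal A\}.$$

This last space has dimension at most $\nu$. In the vector version, a release reads the column of $X$ whose coefficient has become large.

The quantity that governs this rule is
$$\kappa_k(K)=\sup_{w\in K}\ \min_{w=a+h}\Big\{\sqrt{\nu/k}\,\|a\|_\#+\|h\|\Big\}.\tag{6}$$
The sequence $\kappa_k(K)$ is nonincreasing, while $\sqrt k\,\kappa_k(K)$ is nondecreasing.

**Proposition 1.** *(i) For every $\gamma>0$, the barycentric rule is well defined and is a $(\gamma,N)$-rule with $N=\dim V+4\omega(P_{V^\perp}K)/\gamma$.*

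*(ii) With $\gamma=6\kappa_k(K)/\sqrt k$, the thresholding rule is a $(\gamma,k)$-rule.*

## 4 Theoretical analysis

We first justify our accuracy criterion. We then state the upper bounds, the lower bounds and their consequences. The main proofs are in Appendix C.

### 4.1 Measure of optimality

A point of $K$ whose residual is of the order of the noise is as accurate as one can hope for in the worst case.

**Lemma 2.** *Let $w\in K$ and $\|Xw-y\|\le4\delta$. In any norm on $\mathbb R^p$, the error $w-w^\star$ is at most four times the smallest worst-case error over $K$ achievable at noise level $\delta$ with full knowledge of $X$.*

*Proof.* Put $w'=(w+w^\star)/2\in K$. The datum $X(w'+w^\star)/2$ is within $\delta$ of both $Xw'$ and $Xw^\star$. On this datum, any estimator misses one of the two by at least half the norm of $w'-w^\star=(w-w^\star)/2$. ∎

Section 4.5 treats the Lagrangian gap used by Molinari et al. (2020).

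### 4.2 Early-stopping bounds

**Theorem 3 (Stability).** *The iterates (3) lie in $K$ and satisfy $\|X\bar w^k-y\|\le2\delta+\varepsilon_k$. With a $(\gamma,k)$-rule,*
$$\varepsilon_{3k}\le\frac{\delta+\gamma\,s_{k+1}(X)}{\sqrt k}.\tag{7}$$

**Corollary 4 (Early stopping).** *Let $k\ge1$. After at most $18k$ products, the basic barycentric rule with $\gamma=4\omega(K)/k$ gives*
$$\|X\bar w^{3k}-y\|\le3\delta+\frac{4\,s_{k+1}(X)\,\omega(K)}{k^{3/2}},$$
*and the thresholding rule gives*
$$\|X\bar w^{3k}-y\|\le3\delta+\frac{6\,s_{k+1}(X)\,\kappa_k(K)}{k}.$$

No information about the spectrum of $X$ is needed. One can run the algorithm with $k=1,2,4,\dots$ and stop when $\varepsilon_{3k}\le\delta$. The residual is then at most $3\delta$. By (7), the barycentric rule stops after at most
$$C\big(1+\|X\|_{\rm op}\,\omega(K)/\delta\big)^{2/3}$$
products.

**Proof sketch.** The vectors $r_t$ are orthogonal, so averaging $k$ of them gains a factor $\sqrt k$. A large $r_t$ makes the iteration deep. Each deep iteration of the barycentric rule shrinks a smoothed volume of $S_t$ by a constant factor. This volume lies between $1$ and $\exp(\omega(K)/\gamma)$. Hence many of the $r_t$ have size $O(\delta+\omega(K)/k)$, and averaging gives the exponent $3/2$.

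### 4.3 Lower bounds and optimal rates

Let $b_m(K)$ be the supremum of the radii of $m$-dimensional Euclidean balls contained in $P_LK$, over subspaces $L$ of dimension $m$. It is nonincreasing in $m$.

**Theorem 5 (Lower bound).** *If $2k+2\le p$, then*
$$\mathcal E_k^{\rm ran}(K)\ge\frac{c\,b_{2k+2}(K)}{k+1}.$$
*The bound holds already for operators of rank $2k+2$.*

Call $K$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Call $K\subset\mathbb R^{d\times d}$ *spectral* if it is invariant under left and right multiplication by orthogonal matrices. These classes contain the sublevel sets of $\ell_q$ norms, the elastic net, sorted $\ell_1$ norms and Schatten norms.

**Theorem 6 (Symmetric and spectral biases).** *Let $K$ be symmetric or spectral, and use the corresponding version of (6). For $1\le k\le cp$,*
$$\frac{c\,\kappa_k(K)}k\le\mathcal E_k^{\rm ran}(K)\le\mathcal E_k(K)\le\frac{C\,\kappa_k(K)}k.$$

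For general even biases, consider the width that remains after removing $k$ directions:
$$\omega_k(K)=\min_{\dim V\le k}\omega(P_{V^\perp}K).$$

**Theorem 7 (Even biases).** *Let $K=-K$. For every $k\ge1$,*
$$\mathcal E_{36k}(K)\le\frac{3\,\omega_k(K)}{k^{3/2}},\qquad \omega_{32k}(K)\le C\sum_{k\le j\le p}\sqrt j\,\log(2j)\,\mathcal E_j^{\rm ran}(K).\tag{8}$$
*Moreover,*
$$\frac{c\,\omega(K)}{\log^2(2p)}\le\sup_{k\ge0}(k+1)^{3/2}\mathcal E_k^{\rm ran}(K)\le\sup_{k\ge0}(k+1)^{3/2}\mathcal E_k(K)\le C\,\omega(K).\tag{9}$$

By (9), the Gaussian width measures the computational complexity of a bias as well as its statistical complexity. The inequalities (8) describe the faster rates. For $s>0$, the decay $\omega_k=O(k^{-s})$ implies $\mathcal E_k=O(k^{-3/2-s})$. Conversely, $\mathcal E_k^{\rm ran}=O(k^{-3/2-s})$ implies $\omega_k=O(k^{-s}\log k)$. Neither implication involves the dimension.

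### 4.4 Examples: sparsity, low rank and total variation

In these examples $1\le k\le cp$, and the number of products is given for noise levels that keep it in this range.

**Example 1 (Sparse recovery).** Let $K$ be the unit $\ell_q$ ball, with $1\le q\le2$. Splitting the coordinates at magnitude $k^{-1/q}$ gives $\kappa_k\le2k^{1/2-1/q}$. The vector with $k$ entries equal to $k^{-1/q}$ gives $\kappa_k\ge k^{1/2-1/q}$. Therefore
$$\mathcal E_k(K)\asymp k^{-1/2-1/q}.$$
The optimal number of products is of order $\delta^{-2/3}$ for $q=1$ and $1/\delta$ for $q=2$. The $\ell_1$ ball has width of order $\sqrt{\log p}$, so some logarithmic factor in (9) is necessary.

**Example 2 (Low rank).** For the unit nuclear norm ball, $\kappa_k\asymp\min\{1,\sqrt{d/k}\}$. The upper bound follows by taking $a=0$ or $h=0$ in (6). The lower bound follows from a matrix with $\lceil k/d\rceil$ equal nonzero singular values. The optimal number of products is therefore of order
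$$\min\{\delta^{-1},\ d^{1/3}\delta^{-2/3}\}.$$

**Example 3 (Total variation).** Let $K$ consist of the $d\times d$ images with mean zero and $\|\nabla w\|_1\le1$, where $d$ is a power of two. The $j$th largest Haar coefficient of such an image is at most $C/j$ in magnitude (Cohen et al., 1999; Needell and Ward, 2013). In the Haar basis this gives $\kappa_k\le C\log(2k)/\sqrt k$.

Conversely, a mean-zero image supported on $m+1$ pixels has $\|\nabla w\|_1\le4\sqrt{m+1}\,\|w\|$, so $b_m\ge c/\sqrt m$. At every resolution,
$$c\,k^{-3/2}\le\mathcal E_k^{\rm ran}(K)\le\mathcal E_k(K)\le C\,k^{-3/2}\log(2k).$$

**Remark (Ill-posed operators).** Restrict the operators to $s_j(X)\le j^{-a}$, with $a>0$. Corollary 4 gains a factor $k^{-a}$. The hard operators of Theorem 5 belong to this class after multiplication by $(2k+2)^{-a}$. So the optimal rates in Theorem 6 are multiplied by $k^{-a}$, with constants depending on $a$. The optimal cost is $\delta^{-2/(3+2a)}$ for the $\ell_1$ norm, compared with $\delta^{-1/(1+a)}$ for the Euclidean norm.

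### 4.5 Tikhonov functionals and stochastic noise

The next result makes no assumption on the data. Here $\|X\|_{\rm op}$ is assumed known, and any known upper bound can replace it.

**Theorem 8.** *Let $\beta\in[1/2,1]$ and $\Lambda\ge\operatorname{diam}K$. Suppose that $K$ has a $(\Lambda k^{-\beta},k)$-rule for every $k\ge1$. For any data, any $\lambda\ge0$ and any $\epsilon>0$, one can find $w\in K$ with $F(w)\le\min_KF+\epsilon^2$ using at most*
$$C\big(1+\|X\|_{\rm op}\Lambda/\epsilon\big)^{2/(2\beta+1)}$$
*products.*

One can always take $\beta=1$ and $\Lambda=4\omega(K)$. For the unit $\ell_q$ ball, one can take $\beta=1/q$ and $\Lambda=12$. In particular, the Lasso objective on an $\ell_1$ ball of radius $R$ is minimized at the dimension-free rate $O(\|X\|_{\rm op}^2R^2/k^3)$.

**Remark (Lagrangian gap).** Suppose that $-X^\top\theta^\star\in\partial J(w^\star)$, as in Molinari et al. (2020). Their gap is
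$$D=J(w)-J(w^\star)+\langle\theta^\star,Xw-y\rangle\ge0.$$
Take $\lambda=\epsilon=\delta$ and put $\rho=\|Xw-y^\delta\|$. The inequality $F(w)\le F(w^\star)+\delta^2$ gives
$$\rho^2+\delta D\le2\delta^2+\delta\|\theta^\star\|(\rho+\delta).$$
So both the gap and the residual are $O(\delta)$ after $O(\delta^{-2/3})$ products. Their bounds are $O(\delta)$ and $O(\sqrt\delta)$, respectively, after order $1/\delta$ products.

**Remark (Gaussian noise).** Let the data be $y+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I_n)$. Put $N=\|X\|_{\rm op}\omega(K)/\sigma$, and take $\lambda=0$ and $\epsilon^2=\sigma^2N$. Then
$$\|X(w-w^\star)\|^2\le2\langle\xi,X(w-w^\star)\rangle+\epsilon^2.$$
Since $\omega(XK)\le\|X\|_{\rm op}\omega(K)$, the expected value is at most $3\sigma^2N$. This usual width bound for least squares is thus reached with $O(1+N^{1/3})$ products. It improves on the raw data only when $N\le n$, in which case $O(n^{1/3})$ products suffice.

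## 5 Conclusion

The number of products needed for regularization depends on the geometry of the bias. We have determined it up to constants for symmetric and spectral biases. For all even biases, we have characterized the rates at least as fast as $k^{-3/2}$, up to logarithms.

Three questions remain open. We have no characterization of slower rates for biases without symmetry. Our lower bounds concern the residual and do not restrict the norm of a dual certificate; such a restriction could lower the cost. Finally, we have not tested the method numerically, and it would be valuable to obtain the same rates with iterations as cheap as a proximal step.

## References

- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
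- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 1999.
- I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.
- M. Hanke. The minimal error conjugate gradient method is a regularization method. *Proc. Amer. Math. Soc.*, 1995.
- I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
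- G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. Preprint, 2026.
- S. Matet, L. Rosasco, S. Villa, B. L. Vu. Don't relax: early stopping for convex regularization. Preprint, 2017.
- P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.
- V. Milman, G. Pisier. Gaussian processes and mixed volumes. *Ann. Probab.*, 1987.
- D.-E. Mirciu, M. Benning, E. Resmerita. Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106, 2026.
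- C. Molinari, M. Massias, L. Rosasco, S. Villa. Iterative regularization for convex regularizers. arXiv:2006.09859, 2020.
- C. Molinari, M. Massias, L. Rosasco, S. Villa. Iterative regularization for low complexity regularizers. arXiv:2202.00420, 2022.
- D. Needell, R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.*, 2013.
- A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- F. Schöpfer, T. Schuster. Fast regularizing sequential subspace optimization in Banach spaces. *Inverse Problems*, 2009.
- S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.
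- C. Vega, C. Molinari, L. Rosasco, S. Villa. Fast iterative regularization by reusing data. arXiv:2204.10131, 2022.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

## A Detailed discussion of related works

**• Primal-dual iterative regularization.** The analysis of Molinari et al. (2020) was extended to preconditioned and inexact steps by Molinari et al. (2022), and to data reuse by Vega et al. (2022). Mirciu et al. (2026) study Morozov constraints and acceleration. Matet et al. (2017) obtain accelerated stopping times for strongly convex biases under a source condition. Our upper bounds need neither strong convexity nor a source condition.

**• Krylov and subspace methods.** Orthogonal residuals and the weights (3) come from the minimal error conjugate gradient method. Our stopping rule is modeled on that of Hanke (1995). Schöpfer and Schuster (2009) intersect constraints whose width depends on the noise. The improvement over the Euclidean rate comes from the selection rules.

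**• Oracle complexity.** Nemirovski (1992) treats Euclidean classes, and Ouyang and Xu (2021) treat worst-case bilinear problems. Guzmán (2015) asked whether a small domain, such as the $\ell_1$ ball, improves the rates of Euclidean smooth optimization.

The closest results are recent. Karmarkar et al. (2026) solve $\ell_1$–$\ell_2$ matrix games with $\epsilon^{-2/3}$ products up to logarithms, under a column normalization weaker than ours. Kornowski and Shamir (2025) give deterministic lower bounds for such games. Martínez-Rubio et al. (2026) address Guzmán's question on $\ell_q$ balls up to logarithms. We have not rechecked the exact statements of these three papers. We use none of them, and we claim no priority for the exponents on $\ell_q$ balls.

To our knowledge, the new contributions are the characterization for arbitrary even biases, the log-free formula for all symmetric and spectral biases, and the factor $s_{k+1}(X)$ in these rates.

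**• Geometric tools.** The barycentric rule is a center of gravity method for the Wills functional. Related potentials appear in convex body chasing (Bubeck et al., 2020) and contextual search (Liu et al., 2021). The thresholding rule imitates stopping arguments for weak-type martingale inequalities, including the projections of Cuculescu (1971). Lemma 9 adapts the smallest eigenvalue argument of Braverman et al. (2020). The dimension-halving argument in Section C.5 follows Milman and Pisier (1987).

## B Results used in the proofs

**(F1)** For a log-concave probability density, every halfspace whose boundary contains the mean has mass at most $1-1/e$ (Lovász and Vempala, 2007).

**(F2)** For a nonempty compact convex $S\subset\mathbb R^p$ and $\gamma>0$,
$$W(S):=(2\pi\gamma^2)^{-p/2}\int\exp\Big(-\frac{\operatorname{dist}(x,S)^2}{2\gamma^2}\Big)dx\le\exp(\omega(S)/\gamma)$$
(McMullen, 1991; Vitale, 1996).

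**(F3)** There are absolute constants $0<c_1\le C_1$ such that every $m\times m$ standard Gaussian matrix $G$ satisfies
$$c_1s\le\mathbb P\big(s_m(G)\le s/\sqrt m\big)\le C_1s\qquad(0<s\le1)$$
(Edelman, 1988; Szarek, 1991).

**(F4)** Let $f$ be an $M$-Lipschitz seminorm on $\mathbb R^p$, and let $\Gamma$ be a $p\times m$ standard Gaussian matrix. Then
$$\mathbb Ef(g)-M\sqrt m\le\mathbb E\min_{\|s\|=1}f(\Gamma s)\le\mathbb E\max_{\|s\|=1}f(\Gamma s)\le\mathbb Ef(g)+M\sqrt m$$
(Gordon, 1985).

For the last two facts, let $H=-H$ be a convex body in $\mathbb R^m$, with gauge $\|\cdot\|_H$ and polar $H^\circ$. Both are in Pisier (1989).

**(F5)** ($\ell$-position.) There is a positive definite $T$ with
$$\mathbb E\|Tg\|_H\cdot\mathbb E\|T^{-1}g\|_{H^\circ}\le Cm\log(2m).$$

**(F6)** (Low $M^*$ estimate.) There is a subspace $L$ of dimension $\lceil m/2\rceil$ with $H\cap L\subset C\omega(H)m^{-1/2}B$.

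## C Proofs

### C.1 Proof of Proposition 1

**Part (i).** Let $f_S$ be the integrand in (F2), including the normalizing factor, and let $\Pi_S$ be the metric projection onto $S$. Then
$$\nabla f_S(x)=-\gamma^{-2}(x-\Pi_Sx)f_S(x).$$
This gradient integrates to zero. Hence $\operatorname{bar}(S)$ is an average of points $\Pi_Sx$, and it belongs to $S$.

Put $b=\operatorname{bar}(S)$. Let $S'\subset S$ be nonempty, compact and convex, with $\langle\eta,b-w\rangle\ge\gamma$ on $S'$ for a unit vector $\eta$. We claim that
$$W(S')\le e^{-1/4}W(S).\tag{10}$$

Use the coordinate $s=\langle\eta,x-b\rangle+\gamma$, so that $S'\subset\{s\le0\}$. On each line parallel to $\eta$,
$$\partial_s\tfrac12\operatorname{dist}(x,S')^2=\langle\eta,x-\Pi_{S'}x\rangle\ge s.$$
Thus $f_{S'}\exp(s^2/2\gamma^2)$ is nonincreasing on that line. It follows that the conditional law of $s$ under $f_{S'}/W(S')$ is stochastically dominated by $\mathcal N(0,\gamma^2)$. In particular, it gives mass at least $0.84$ to $\{s\le\gamma\}$. The boundary of this halfspace contains $b$. By $f_{S'}\le f_S$ and (F1),
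$$0.84\,W(S')\le\int_{s\le\gamma}f_{S'}\le\int_{s\le\gamma}f_S\le(1-1/e)W(S).$$
This proves (10).

After the first $\dim V$ iterations, the vector $\eta$ of a deep iteration lies in $V^\perp$. So (10) applies to $P_{V^\perp}S_t$ and $P_{V^\perp}S_{t+1}$. The sequence $\log W(P_{V^\perp}S_t)$ is nonincreasing and nonnegative. By (F2), it starts at no more than $\omega(P_{V^\perp}K)/\gamma$. It drops by at least $1/4$ at each of these deep iterations, which proves (i).

**Part (ii).** The function (5) is continuously differentiable, convex and coercive on the feasible set, so a minimizer exists. We follow its minimum value, which is nonnegative.

*Step 1: an upper bound.* Write $\kappa=\kappa_k(K)$. Take any $w\in S_t$ and an optimal decomposition $w=a+h$ in (6). We have $\psi(s)\le2\tau s$ for $s\ge0$. By (4), the minimum is at most
$$\|h\|^2+2\tau\|a\|_\#=\|h\|^2+12\kappa\sqrt{\nu/k}\,\|a\|_\#\le12\kappa^2.$$

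*Step 2: a release raises the minimum by at least $\tau^2$.* Let $\mu>\tau$ be the eigenvalue of $z$, and let $Q'=Q-zz^\top$. Then $Q'AQ'=QAQ-\mu zz^\top$. The gradient of $\Psi_Q$ in $A$ is
$$\psi'(QAQ)+2\tau(I-Q).$$
Since $\psi'(\mu)=2\tau$ and $\psi'(0)=0$, replacing $Q$ by $Q'$ leaves this gradient unchanged at the current point. That point therefore also minimizes $\Psi_{Q'}$ on the current feasible set. Its value increases by $2\tau\mu-\psi(\mu)=\tau^2$. Shrinking the feasible set can only raise the minimum further.

*Step 3: deep regular iterations.* Suppose that iterations $t$ and $t+1$ are regular, with minimizers $(A,h)$ and $(A',h')$. On the segment between them, $\operatorname{tr}\psi(QAQ)$ equals $\|QAQ\|^2$. By first-order optimality at $(A,h)$, the minimum increases by at least
$$\zeta^2=\|h-h'\|^2+\|Q(A-A')Q\|^2.$$
For every $M\in\mathcal A$, the matrix $M-QMQ$ is a sum of matrices $zx^\top+xz^\top\in\mathcal A$ with $z$ already released. Hence $\Phi(M-QMQ)$ lies in the span of $v_0,\dots,v_{t-1}$. If iteration $t$ is deep, then (4) gives
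$$\gamma\le\langle\eta,w_t-w_{t+1}\rangle=\big\langle\eta,\ h-h'+\Phi(Q(A-A')Q)\big\rangle\le\sqrt3\,\zeta.$$

*Step 4: counting.* Let $n_1$ be the number of releases. Let $n_2$ be the number of deep regular iterations followed by a regular one. Steps 1–3 give
$$\nu n_1\gamma^2+n_2\gamma^2/3\le12\kappa^2.$$
Every other deep iteration belongs to a release or immediately precedes one. The total number is at most
$$(\nu+1)n_1+n_2\le36\kappa^2/\gamma^2=k.\qquad∎$$

### C.2 Proof of Theorem 3 and Corollary 4

The claims are immediate if some $r_t$ vanishes, so assume none does. The vectors $r_t$ are orthogonal, because $r_t\perp U_t$ and $r_t\in U_{t+1}$. Therefore $\|\sum_t\alpha_tr_t\|=\varepsilon_k$. Also,
$$X\bar w^k-y^\delta=\sum_t\alpha_tP_t(Xw_t-y^\delta)+\sum_t\alpha_tr_t.$$
The first sum has norm at most $\delta$. This gives $\|X\bar w^k-y\|\le2\delta+\varepsilon_k$.

Put $u_t=r_t/\|r_t\|$. For $i<t$, the space $U_t$ contains $XX^\top u_i$ and $Xv_i$. Hence $X^\top u_t$ is orthogonal to $X^\top u_i$ and to $v_i$.

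At most $k$ of the vectors $X^\top u_t$ have norm above $s_{k+1}(X)$. Otherwise their orthogonality would give a $(k+1)$-dimensional space on which $\|X^\top u\|>s_{k+1}(X)\|u\|$ for $u\ne0$, contradicting the min-max principle.

For every $w\in S_{t+1}$ we have $\langle u_t,Xw-y^\delta\rangle\le\delta$, and so
$$\langle X^\top u_t,w_t-w\rangle\ge\|r_t\|-\delta.$$
Suppose that $\|r_t\|>\delta+\gamma\|X^\top u_t\|$. Then $X^\top u_t\ne0$, since $S_{t+1}$ is nonempty. The iteration is deep, with $\eta=X^\top u_t/\|X^\top u_t\|$.

Thus at least $k$ of the first $3k$ iterations satisfy $\|r_t\|\le\delta+\gamma s_{k+1}(X)$. This proves (7). Corollary 4 follows from Proposition 1. ∎

The proof of (7) remains valid for any initial space $U_0$, and with the sets $S_t$ replaced by nested nonempty compact convex subsets. We use this in Section C.6.

### C.3 Proof of Theorem 5

**Lemma 9.** *Let $G$ be an $m\times m$ standard Gaussian matrix, with $m\ge2$, and let $e_1$ be the first coordinate vector. If $x$ is computed from at most $m/2$ products with $G$ or $G^\top$, then*
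$$\mathbb P\big(\|Gx-e_1\|\ge c_0/\sqrt m\big)\ge c_0$$
*for an absolute constant $c_0>0$.*

*Proof.* By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

*Step 1: the products cannot rule out near-singularity.* Whenever the algorithm requests $Gv$, also reveal $G^\top Gv$. Let $\mathcal F$ be the information obtained at the end. Then $G$ is known on a space $V$ and $G^\top$ on a space $U$, with $GV\subset U$ and $\dim U\le m/2$.

Each answer is a linear observation of $G$ chosen from previous answers. By successive Gaussian conditioning, $G'=P_{U^\perp}GP_{V^\perp}$ is, given $\mathcal F$, a standard Gaussian map from $V^\perp$ to $U^\perp$.

Almost surely $G$ is invertible. The space $Z=\ker(P_UG)$ is determined by $\mathcal F$ and has dimension $m'=m-\dim U\ge m/2$. For $z\in Z$ we have $Gz=G'P_{V^\perp}z$. In particular, $P_{V^\perp}$ is injective on $Z$. The restriction $\tilde G$ of $G'$ to $P_{V^\perp}Z$ is thus conditionally an $m'\times m'$ standard Gaussian matrix.

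Since $\|P_{V^\perp}z\|\le\|z\|$, we have $s_m(G)\le s_{m'}(\tilde G)$. By (F3),
$$\mathbb P\big(s_m(G)\le s/\sqrt m\ \big|\ \mathcal F\big)\ge c_1s/\sqrt2\qquad(0<s\le1).\tag{11}$$

*Step 2: large outputs.* The number $1/\|G^{-1}e_1\|$ is the distance from the first row of $G$ to the span of the others. It is distributed as $|\mathcal N(0,1)|$, so
$$\mathbb P(\|G^{-1}e_1\|>M)\le1/M.\tag{12}$$
Take $M=4(1+C_1)$. With probability at least $3/4$, both $\|G^{-1}e_1\|\le M$ and $s_m(G)\ge1/(M\sqrt m)$ hold. If $\mathbb P(\|x\|\ge2M)\ge1/2$, then with probability at least $1/4$,
$$\|Gx-e_1\|\ge s_m(G)\|x-G^{-1}e_1\|\ge1/\sqrt m.$$

*Step 3: small outputs.* Otherwise $\mathbb P(\|x\|<2M)>1/2$. Since $x$ is determined by $\mathcal F$, (11) gives
$$\mathbb P\big(\|x\|<2M,\ s_m(G)\le s/\sqrt m\big)\ge c_1s/3.$$
Let $u$ be a unit left singular vector for $s_m(G)$. Up to sign, it is uniform on the sphere and independent of the singular values. Also $\mathbb P(|u_1|\le t)\le t\sqrt m$ for all $t>0$. Consequently,
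$$\mathbb P\big(s_m(G)\le s/\sqrt m,\ |u_1|\le3Ms/\sqrt m\big)\le3MC_1s^2.$$
Choose $s=c_1/(18MC_1)$. With probability at least $c_1s/6$, the first event occurs and the second does not. Then
$$\|Gx-e_1\|\ge|u_1|-s_m(G)\|x\|\ge Ms/\sqrt m.\qquad∎$$

To prove Theorem 5, let $m=2k+2$ and $0<b<b_m(K)$. There is an $m\times p$ matrix $P$ with orthonormal rows such that $PK\supset z_0+bB$ for some $z_0$. Put $T=6/c_0$ and
$$X=\frac{GP}{T\sqrt m},\qquad y=\frac{Gz_0+(b/T)e_1}{T\sqrt m}.$$
If $\|G\|_{\rm op}\le T\sqrt m$ and $\|G^{-1}e_1\|\le T$, then $\|X\|_{\rm op}\le1$ and $y\in XK$. By (12) and $\mathbb E\|G\|_{\rm op}\le2\sqrt m$, these conditions fail with probability at most $c_0/2$.

Take a method with $k$ products, extended arbitrarily to inadmissible inputs. It can be simulated with $k+1=m/2$ products with $G$ or $G^\top$, one of which computes $y$. If it returns $w$, set $x=(T/b)(Pw-z_0)$. Then
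$$\|Xw-y\|=\frac b{T^2\sqrt m}\|Gx-e_1\|.$$
By Lemma 9, with probability at least $c_0/2$ the instance is admissible and the residual is at least $c_0b/(T^2m)$. So the worst-case expected residual is at least $c_0^2b/(2T^2m)$. ∎

### C.4 Proof of Theorem 6

For $k\ge18$, the upper bound follows from Corollary 4 with $\lfloor k/18\rfloor$, because $\sqrt k\,\kappa_k$ is nondecreasing. For $k<18$, return $0\in K$ and use $\|w^\star\|\le\sqrt k\,\kappa_k$.

For the lower bound, note that $\kappa_{2k+2}\ge\kappa_k/2$. By Theorem 5, it suffices to show that $b_m(K)\ge c\kappa_m(K)$ for $m\le c_2p$, for some absolute $c_2>0$.

Put $d_0=1$ for vectors and $d_0=d$ for matrices. The *profile* of $w$ is the decreasing sequence of its absolute entries or of its singular values. It has length $p/d_0$, and it determines whether $w\in K$.

*Step 1: a flat profile gives a large ball.* Let $x\ne0$ be the profile of a point of $K$, with $\|x\|^2\ge r\|x\|_\infty^2$. We show that
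$$b_m(K)\ge c\|x\|\quad\text{whenever }m\le c_2rd_0.\tag{13}$$
Let $D=\operatorname{diag}(x)$ act by left multiplication. The set $K$ contains $DO$ for every sign vector $O$, or for every orthogonal matrix $O$ in the spectral case. Hence
$$\sup_{w\in K}\langle Z,w\rangle\ge\|DZ\|_\#\quad\text{for all }Z\in\mathbb R^p.\tag{14}$$

The seminorm $Z\mapsto\|D^2Z\|_\#$ has Lipschitz constant at most $\|D^2\|\le\|x\|^2/\sqrt r$. Its Gaussian mean is at least $c_3\sqrt{d_0}\,\|x\|^2$ for an absolute $c_3\in(0,1]$. For vectors this is immediate. For matrices, pair $D^2g$ with the orthogonal polar factor of $g$. Rotation invariance gives the lower bound $\|x\|^2\,\mathbb E\|g\|_\#/d$, and
$$\mathbb E\|g\|_\#\ge(\mathbb E\|g\|)^2/\mathbb E\|g\|_{\rm op}\ge c_3d^{3/2}.$$

The seminorm $Z\mapsto\|DZ\|$ has Lipschitz constant at most $\|x\|/\sqrt r$ and Gaussian mean at most $\sqrt{d_0}\,\|x\|$. With $c_2=c_3^2/4$, (F4) gives
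$$\mathbb E\min_{\|s\|=1}\|D^2\Gamma s\|_\#\ge\tfrac{c_3}2\sqrt{d_0}\,\|x\|^2,\qquad \mathbb E\max_{\|s\|=1}\|D\Gamma s\|\le2\sqrt{d_0}\,\|x\|.$$
For some realization of $\Gamma$, the minimum strictly exceeds $c_3\|x\|/5$ times the maximum. Then $L=\operatorname{range}(D\Gamma)$ has dimension $m$. By (14), the support function of $K$ is at least $c_3\|x\|\|Z\|/5$ at each $Z\in L$. This proves (13).

*Step 2: two flat profiles.* Let $r=\lceil m/(c_2d_0)\rceil\le p/d_0$, and let $(a_j)$ be the profile of $w\in K$. Define $x'$ to have $r$ entries equal to $r^{-1}\sum_{j\le r}a_j$ and all others zero. Define $x''_j=\min\{a_j,a_r\}$. By convexity and invariance, both are profiles of points of $K$. Both satisfy the flatness condition of Step 1.

If $r=1$, then $\|w\|=\|x''\|$, and we take $h=w$ in (6). If $r\ge2$, then $\nu r/m\le4/c_2$. Splitting $w$ after its $r$ largest components bounds the minimum in (6) by
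$$\sqrt{\nu r/m}\,\|x'\|+\|x''\|.$$
In both cases, (13) bounds this minimum by $Cb_m(K)$. Take the supremum over $w$. ∎

### C.5 Proof of Theorem 7

Choose $V$ attaining $\omega_k(K)$. For $\gamma=4\omega_k(K)/k$, Proposition 1 gives a $(\gamma,2k)$-rule. If $\omega_k(K)=0$, use an arbitrarily small $\gamma$ instead. Theorem 3 then yields the first inequality in (8).

For the second, work in the span of $K$, so that $K$ has nonempty interior.

*Step 1: halving the dimension.* We show that every subspace $E$ of dimension $m\ge2$ has an orthogonal decomposition $E'\oplus E''$ with $\dim E'=\lceil m/2\rceil$ and
$$\omega(P_{E''}K)\le C\sqrt m\,\log(2m)\,b_{\lceil m/4\rceil}(K).\tag{15}$$
Apply (F5) to $H=P_EK$. Let $E'$ be spanned by the top $\lceil m/2\rceil$ eigenvectors of $T$, and let $\mu$ be the smallest of their eigenvalues. The expectation of a norm of a centered Gaussian vector is monotone in its covariance. Therefore
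$$\mu\,\mathbb E\|P_{E'}g\|_H\le\mathbb E\|Tg\|_H,\qquad \mu^{-1}\omega(P_{E''}K)\le\mathbb E\|T^{-1}g\|_{H^\circ}.$$
Writing $M=\mathbb E\|P_{E'}g\|_H$, we obtain $M\,\omega(P_{E''}K)\le Cm\log(2m)$.

The number $M$ is the Gaussian width of the polar of $H\cap E'$ within $E'$. Apply (F6) to this polar and take polars again. We get a subspace $L\subset E'$ of dimension $\lceil m/4\rceil$ such that $P_L(H\cap E')$ contains a ball of radius $c\sqrt m/M$. Since $P_L(H\cap E')\subset P_LK$, this gives $b_{\lceil m/4\rceil}(K)\ge c\sqrt m/M$. Inequality (15) follows.

*Step 2: iteration.* Start from the whole space, and repeatedly replace $E$ by $E'$ until the dimension is at most $32k$. Let $m_0>m_1>\cdots$ be the dimensions above $32k$ that occur. Subadditivity of the width gives
$$\omega_{32k}(K)\le C\sum_i\sqrt{m_i}\,\log(2m_i)\,b_{\lceil m_i/4\rceil}(K).$$
The interval $[m_i/32,m_i/16]$ contains at least $m_i/64$ integers $j$. Each satisfies $k\le j\le p$ and $2j+2\le m_i/4$. Theorem 5 gives
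$$b_{\lceil m_i/4\rceil}(K)\le Cj\,\mathcal E_j^{\rm ran}(K).$$
Average this inequality over the interval. Each integer belongs to at most two of the intervals, so summing over $i$ proves (8).

*Step 3: proof of (9).* Let $w_0\in K$ have maximal norm $R$. Then $R\le C\omega(K)$. The upper bound in (9) follows from Corollary 4 for $k\ge18$, and by returning $0$ for smaller $k$.

The two instances $X=\pm w_0^\top/R$, $w^\star=\pm w_0$ have the same datum $y=R$. For any output, their residuals sum to at least $2R$. Hence $\mathcal E_0^{\rm ran}(K)\ge R$. Finally,
$$\omega(K)\le\omega_{32}(K)+\sqrt{32}\,R.$$
Apply (8) with $k=1$ and use $\sum_{j\le p}\log(2j)/j\le C\log^2(2p)$. ∎

### C.6 Proof of Theorem 8

Let $\hat w$ minimize $F$ over $K$, and put $F^\star=F(\hat w)$. First-order optimality gives
$$F(x)-F^\star\ge\|X(x-\hat w)\|^2\qquad(x\in K).\tag{16}$$

*Initialization.* Take any $x_0\in K$. Let $x$ minimize $2\langle Xx_0-y^\delta,Xw\rangle+\lambda J(w)$ over $w\in K$. This uses two products, and
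$$F(x)-F^\star\le\|X(x-x_0)\|^2\le\|X\|_{\rm op}^2\Lambda^2.$$

*One stage.* Suppose we know that $F(x)-F^\star\le\Delta$, where $0<\Delta\le\|X\|_{\rm op}^2\Lambda^2$. Run (2) with datum $Xx$, tolerance $\sqrt\Delta$ and $U_0=\operatorname{span}\{Xx-y^\delta\}$. Add to $S_t$ the constraint
$$F_t(w):=\|P_t(Xw-y^\delta)\|^2+\lambda J(w)\le F(x)-\Delta/2.$$
Since $F_t\le F_{t+1}\le F$, the sets remain nested, compact and convex. Use a $(\Lambda k^{-\beta},k)$-rule for $3k$ iterations. Here $k$ is the smallest integer, at least $400$, with
$$\|X\|_{\rm op}\Lambda k^{-\beta-1/2}\le\sqrt\Delta/20.$$

Suppose that one of $S_0,\dots,S_{3k}$ is empty. By (16), $\hat w$ satisfies the tolerance constraint, so it violates the added one. Hence $F(x)-F^\star<\Delta/2$, and we keep $x$.

Otherwise (7) shows that $\bar r=\sum_t\alpha_tr_t$ has norm at most $\sqrt\Delta/10$. Put $\bar a=\sum_t\alpha_tP_tX(w_t-x)$, so that $\|\bar a\|\le\sqrt\Delta$. Since $Xx-y^\delta\in U_0$, this vector is orthogonal to $\bar r$, and
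$$X\bar w^{3k}-y^\delta=\sum_t\alpha_tP_t(Xw_t-y^\delta)+\bar r=(Xx-y^\delta+\bar a)+\bar r.$$
Expanding the square and using convexity gives
$$F(\bar w^{3k})\le\sum_t\alpha_tF_t(w_t)+2\langle\bar a,\bar r\rangle+\|\bar r\|^2\le F(x)-\Delta/2+0.21\,\Delta.$$

In both cases the stage ends with a point whose gap is at most $3\Delta/4$. It uses at most $C(\|X\|_{\rm op}\Lambda/\sqrt\Delta)^{2/(2\beta+1)}$ products. Repeat while $\Delta>\epsilon^2$. The bounds on the costs form a geometric sequence, and their sum gives the claim. ∎
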